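\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Fundamental Limits of Hypergraph Edge Partitioning under Independent Edge Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hypergraph edge partitioning, hyperedges of size at most $d$ on $n$ vertices are divided among $N$ groups so as to minimize the footprint, which is the largest number of vertices met by one group. Maheri, Namboodiri and Elia determined the optimal footprint up to a constant factor, with high probability, when $2\le N\le\binom{\lfloor\sqrt{nd/2}\rfloor}{d}$ and the hyperedges appear independently, each with its own probability above an explicit threshold. We give a short, self-contained proof of their theorem that treats uniform and non-uniform hypergraphs together. The converse is a single union bound and needs no concentration inequality: any $N$ small vertex sets leave half of the possible hyperedges uncovered, and there are at most $2^{nN}$ ways to choose these sets. Achievability needs only the vertex placement of their design. Under the same assumptions, the argument gives the high-probability lower bound $\frac12 n/N^{1/d}$ and the deterministic upper bound $2en/N^{1/d}$. The gap thus becomes $4e$, in place of $8e$ (uniform) and $8\sqrt2e$ (non-uniform).
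\end{abstract}

\section{Introduction}

Many distributed computations consist of tasks that each read a few files from a common library. A server must hold all the files read by its tasks, so the assignment of tasks determines the cost in storage and communication. With files as vertices and tasks as hyperedges, this is the problem of hypergraph edge partitioning.

\paragraph{Formalization}
A set $\X$ of hyperedges, each having at most $d$ of the $n$ vertices, is to be split into $N$ groups. The cost of a partition is its maximum vertex footprint, the largest number of vertices that occur in one group. We write $\pi^\star_\X$ for the least possible cost.

\paragraph{The IC design and its optimality}
Maheri, Namboodiri and Elia introduced the Interweaved-Cliques (IC) design in~\cite{IC}, and showed that its footprint, of order $n/N^{1/d}$, is order-optimal for dense uniform hypergraphs. In~\cite[Theorem~1]{MNE} they extended this optimality to sparse and non-uniform random hypergraphs, in the model recalled in Section~\ref{sec:setup}. Theirs is the only proof of that theorem known to us.

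Their converse shows that some group has many hyperedges, while no small vertex set spans that many. It uses a lower-tail and an upper-tail Chernoff bound, a reduction to equal edge probabilities, a union bound and two numerical lemmas, and it treats the uniform and non-uniform cases separately. Their achievability proof draws on two lemmas of~\cite{IC}.

\paragraph{Counting placements}
We consider all $N$ footprints at once, and look at the hyperedges that lie in none of them. If the footprints are small, these make up at least half of all possible hyperedges, and every one of them must be absent from $\X$. The probability of this is simply a product. There is no tail to estimate, $|\X|$ plays no role, and unequal edge probabilities need no extra step. One application of Vandermonde's identity handles all hyperedge sizes together.

\paragraph{Positioning this work}
The tools are classical. Our union bound is the ``Occam's razor'' argument of Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{BEHW}, with vertex placements in the role of hypotheses. The count of covered hyperedges adapts the usual counting bound for covering designs~\cite[Section~1]{GKP}. The placement in Section~\ref{sec:scheme}, including its family size, is that of~\cite{IC,MNE}, and we only shorten its analysis. It can be viewed as a combination of two standard operations on coverings, namely multiplying points and adding a point to every block~\cite[Section~6.1]{GKP}. For graphs, related converses for the replication of vertices were obtained by Ullman and Ullman~\cite{UU}, who apply Chernoff bounds to random bipartite graphs, and by Yakunin, Kupavskii, Sushin and Moiseev~\cite{YKSM}, who treat pseudo-random graphs.

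\section{Problem Definition and Setup}\label{sec:setup}

\subsection{Hypergraph Model}
Let $n,d,N$ be positive integers. The vertex set is $[n]=\{1,\dots,n\}$, and the hyperedge set $\X$ is a subset of an ambient space $\A$. Here $\A=\binom{[n]}{d}$ in the uniform case and $\A=\bigcup_{k=1}^d\binom{[n]}{k}$ in the non-uniform case. As in~\cite{MNE}, we assume throughout that
\begin{equation}\label{eq:range}
N\le\binom rd,\qquad\text{where } r\triangleq\left\lfloor\sqrt{nd/2}\right\rfloor,
\end{equation}
and we let $f$ be the largest integer with $\binom fd\le N$. Since $1\le N\le\binom rd$, we have $d\le f\le r$. Hence $2r^2\le nd\le nr$, so that $r\le n/2$.

\subsection{Metric and Objective}
An edge partition divides $\X$ into $N$ disjoint, possibly empty, groups $\mathbf\Phi_1,\dots,\mathbf\Phi_N$. The footprint $\alpha(\mathbf\Phi_b)$ of a group is the union of its hyperedges. The quantity $\pi^\star_\X$ is the minimum of $\max_b|\alpha(\mathbf\Phi_b)|$ over all edge partitions.

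\subsection{Statistical Model}
Randomness is used only in the converse. Fix $z\ge1$. Each $\e\in\A$ belongs to $\X$ independently, with its own probability
\begin{equation}\label{eq:phi}
\varphi_\e\ge\varphi_0\triangleq\min\left\{\frac{2nN\log2+2\log(n^z)}{|\A|},\,1\right\},
\end{equation}
where logarithms are natural. The model of~\cite{MNE} requires instead
\begin{equation}\label{eq:phiMNE}
\varphi_\e\ge\varphi_{\min}\triangleq\min\left\{\frac{c\,nN\log N+12N\log(2n^z)}{|\A|},\,1\right\},
\end{equation}
with $c=15$ in the uniform case and $c=13$ in the non-uniform case. For $N\ge2$, comparing the numerators term by term shows that \eqref{eq:phiMNE} implies \eqref{eq:phi}.

\subsection{Paper Organization}
Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} proves achievability, Section~\ref{sec:conc} concludes, and the Appendix proves the converse.

\section{Main Results}\label{sec:main}

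Both statements below apply to the uniform and the non-uniform case alike.

\begin{lemma}[Converse bound]\label{lem:converse}
Under \eqref{eq:range} and \eqref{eq:phi}, with probability at least $1-n^{-z}$,
\[
\pi^\star_\X\ge t\triangleq\frac{n}{2N^{1/d}}.
\]
\end{lemma}
\begin{proof}
See the Appendix, where we count the hyperedges inside one set of fewer than $t$ vertices and then take a union bound over all $N$-tuples of such sets.
\end{proof}

\begin{theorem}[Optimal footprint up to a factor $4e$]\label{thm:main}
Let $n,d,N$ satisfy \eqref{eq:range}. If $\X$ is sampled as in \eqref{eq:phi}, then $\pi^\star_\X\ge\frac{n}{2N^{1/d}}$ with probability at least $1-n^{-z}$. Moreover, for every $\X\subseteq\A$, the maximum footprint $\pi_{IC}$ of the IC design satisfies
\begin{equation}\label{eq:IC}
\pi_{IC}\le
\begin{cases}
\dfrac{dn}{f}, & \text{if } f\mid n,\\[8pt]
n-(f-d)\left(\left\lfloor\frac{n}{f+d}\right\rfloor+1\right)\le2d\left(\left\lfloor\frac{n}{f+d}\right\rfloor+1\right), & \text{otherwise,}
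\end{cases}
\end{equation}
and $\pi_{IC}\le\frac{2en}{N^{1/d}}$, which is $4e$ times the converse bound.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:converse} with Lemma~\ref{lem:ach} in Section~\ref{sec:scheme}.
\end{proof}

\subsection{Examples and Remarks}
Nothing in this subsection is used in the proofs.

\begin{remark}[Comparison with the original theorem]
For $N\ge2$, Theorem~\ref{thm:main} contains all of~\cite[Theorem~1]{MNE}. The sampling hypothesis is weaker, while \eqref{eq:IC} and the uniform converse are the same. The constant in the non-uniform converse rises from $\frac1{2\sqrt2}$ to $\frac12$, and the achievability constant falls from $4e$ to $2e$.

The condition $N\ge2$ is not written in that theorem, but its proof uses it \cite[Lemmas~4 and~5]{MNE}, and under \eqref{eq:phiMNE} it is necessary. Indeed, if $N=1$ and all $\varphi_\e=\varphi_{\min}$, then $\mathbb E[\pi^\star_\X]\le d\,\mathbb E|\X|\le12d\log(2n^z)$, which is $o(n)$ for fixed $d$ and $z$. Under \eqref{eq:phi}, the case $N=1$ is included.
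\end{remark}

\begin{example}
Take the uniform instance $n=119$, $d=3$, $N=35$ from~\cite{MNE}, with $z=1$. Then $f=7$, and Theorem~\ref{thm:main} gives $19\le\pi^\star_\X\le51$ with probability at least $1-\frac1{119}$. Here $\varphi_0\approx0.021$, whereas $\varphi_{\min}\approx0.82$.
\end{example}

\begin{remark}[Sparser hypergraphs]
At most $(n/t)^t(1+t/n)^n\le(en/t)^t$ subsets of $[n]$ have size below $t$. Using this count in place of $2^n$ in the Appendix replaces the term $2nN\log2$ in \eqref{eq:phi} by
\[
2Nt\log(en/t)=\tfrac1d\,nN^{1-1/d}\log\bigl((2e)^dN\bigr).
\]
This is one sixth of the corresponding term in the finer uniform threshold that~\cite{MNE} derives within its proof and uses in its numerical table.
\end{remark}

\section{Achievable Scheme: Interweaved Cliques Design}\label{sec:scheme}

\subsection{Vertex Placement}
Let $s=n/f$ if $f\mid n$, and $s=\lfloor\frac{n}{f+d}\rfloor+1$ otherwise. Then
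\begin{equation}\label{eq:s}
fs\le n\le(f+d)s.
\end{equation}
Only the left inequality for $f\nmid n$ needs checking. In that case $f(f+d)\le2r^2\le nd$ gives $fs\le\frac{fn+f(f+d)}{f+d}\le n$.

By \eqref{eq:s}, the disjoint families $\mathcal F_i=\{(i-1)s+1,\dots,is\}$, $i\in[f]$, lie in $[n]$. The placement consists of the $\binom fd\le N$ sets
\[
\cS_\sigma\triangleq[n]\setminus\bigcup_{i\in[f]\setminus\sigma}\mathcal F_i,\qquad\sigma\in\binom{[f]}{d},
\]
which do not depend on $\X$.

\subsection{Partition of $\X$ and Its Analysis}
A hyperedge meets at most $d$ families, so some $\sigma\in\binom{[f]}d$ contains the indices of all the families that it meets. Put the hyperedge in a group labeled by any such $\sigma$, and reach $N$ groups by subdividing groups or adding empty ones. Every footprint then lies in some $\cS_\sigma$.

The IC design~\cite[Section~IV]{MNE} is this scheme with particular rules for choosing $\sigma$ and for subdividing. Those rules serve to balance the load, and the next lemma holds for any choice of them.

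\begin{lemma}[Footprint of the design]\label{lem:ach}
Under \eqref{eq:range}, for every $\X\subseteq\A$, the maximum footprint of any partition obtained in this way satisfies \eqref{eq:IC} and is at most $2en/N^{1/d}$.
\end{lemma}
\begin{proof}
By \eqref{eq:s},
\[
|\cS_\sigma|=n-(f-d)s\le2ds\le\frac{2dn}{f}.
\]
Substituting the value of $s$ gives \eqref{eq:IC}. Next, the maximality of $f$ and the standard estimate for binomial sums, valid as $d\le f$, give
\[
N<\binom{f+1}{d}=\binom f{d-1}+\binom fd\le\Bigl(\frac fd\Bigr)^d\Bigl(1+\frac df\Bigr)^f\le\Bigl(\frac{ef}{d}\Bigr)^d.
\]
Hence $2dn/f\le2en/N^{1/d}$.
\end{proof}

\section{Conclusions}\label{sec:conc}
In the range \eqref{eq:range}, the footprint $n/N^{1/d}$ is explained by two facts about the ambient space. Some $N$ sets of size at most $2en/N^{1/d}$ cover all of it, and any $N$ sets of size below $\frac12n/N^{1/d}$ cover at most half of it. Since a placement is described by $nN$ bits, a sample satisfying \eqref{eq:phi} rules out all placements of the second kind at once, with high probability. The load-balance guarantee of~\cite{MNE} is separate from its main theorem and is not addressed here.

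\appendix[Proof of Lemma~\ref{lem:converse}]

We use the inequality
\begin{equation}\label{eq:ratio}
\binom ad\le\Bigl(\frac an\Bigr)^d\binom nd\le\Bigl(\frac an\Bigr)^d|\A|\qquad\text{for integers } d\le a\le n,
\end{equation}
which holds because $\frac{a-i}{n-i}\le\frac an$ for $0\le i<d$.

\medskip
\noindent\emph{Step 1 -- A set of $m<t$ vertices contains at most $|\A|/(2N)$ members of $\A$.}

If $m<d$, the set has at most $2^{d-1}$ subsets. This suffices, since \eqref{eq:ratio} and $r\le n/2$ give $N\le\binom rd\le2^{-d}|\A|$.

If $m\ge d$, the set contains at most $\sum_{k=1}^d\binom mk$ members of $\A$, and
\[
2\sum_{k=1}^d\binom mk\le\sum_{k=0}^d\binom mk\binom m{d-k}=\binom{2m}{d}\le\Bigl(\frac{2m}{n}\Bigr)^d|\A|\le\frac{|\A|}{N}.
\]
The first inequality holds because the terms $k=0$ and $k=d$ of the second sum both equal $\binom md$, while $\binom m{d-k}\ge2$ for $0<k<d$. The rest is Vandermonde's identity, \eqref{eq:ratio}, and $2m<n/N^{1/d}\le n$.

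\medskip
\noindent\emph{Step 2 -- Union bound over placements.}

If $\pi^\star_\X<t$, then the footprints of an optimal partition form a tuple $(\cS_1,\dots,\cS_N)$ of sets of size below $t$ such that every hyperedge of $\X$ lies in some $\cS_b$.

Fix any $N$-tuple of subsets of $[n]$ of size below $t$. By Step~1, at least $|\A|/2$ members of $\A$ lie in none of its sets. By independence, all of these are absent from $\X$ with probability at most $(1-\varphi_0)^{|\A|/2}$. There are at most $2^{nN}$ tuples, so
\[
\Pr(\pi^\star_\X<t)\le2^{nN}(1-\varphi_0)^{|\A|/2}.
\]
The right-hand side is zero if $\varphi_0=1$. Otherwise, by \eqref{eq:phi}, it is at most $2^{nN}e^{-\varphi_0|\A|/2}=n^{-z}$.\hfill$\square$

\end{document}
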